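# Efficiency bounds for the regularized Hotelling's $T^2$ test in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much local power can be gained over the ridge-regularized Hotelling's $T^2$ (RHT) test of Li, Aue, Paul, Peng and Wang. The two samples are Gaussian, their common covariance matrix has eigenvalues bounded away from zero and infinity, and $p/n\to\gamma\in(1,\infty)$. Tests are translation invariant. Power is averaged over the unknown eigenvectors and over a Gaussian local prior whose covariance is a quadratic polynomial in the population covariance. We find the exact power envelope of the tests whose acceptance region is convex and symmetric in the difference of sample means. Under the isotropic prior, optimally tuned RHT has efficiency at least $1-1/\gamma$ relative to this envelope for every spectrum, and at most $1-1/(\gamma+3)$ for some. Under the same prior, and at every $\gamma>1$, a negative ridge parameter outperforms all convex tests by a factor that is unbounded over spectra. Once both signs are allowed, the worst-case efficiency of the best ridge test, relative to all tests, is positive and tends to exactly $1/4$ as $\gamma\to\infty$.

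## 1 Introduction

This paper concerns tests for the equality of two normal mean vectors when the common covariance matrix $\Sigma$ is unknown and the dimension $p$ exceeds the total sample size $n$. The pooled sample covariance $S_n$ is then singular, and Hotelling's $T^2$ is unavailable.

The usual remedies replace $S_n^{-1}$ by the identity (Bai and Saranadasa, 1996; Chen and Qin, 2010), by a diagonal matrix (Srivastava and Du, 2008), or by an inverse taken on a random subspace (Lopes et al., 2011). Others use a maximum norm (Cai et al., 2014). Building on Chen et al. (2011), Li et al. (2016) used $(S_n+\lambda I_p)^{-1}$ with $\lambda>0$. They computed the local power of the resulting RHT test under priors for the mean difference, chose $\lambda$ to maximize it, and combined the choices for three canonical priors into the adaptable test ARHT. Their optimality results compare ridge tests with one another.

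Later work has enlarged the class of competitors. Li, Aue and Paul (2020) allowed analytic functions of $S_n$ and selected among parametric families of them. Robinson and Latimer (2025) found the best function of $S_n$ when $p/n\to\gamma<1$. The closest work is Wang (2026). For the identity plus $o(n)$ spikes and $p/n\to\infty$, he obtained the maximin power of tests based on one nonnegative quadratic form, and showed that a projection off the residuals attains it. With $o(\sqrt n)$ spikes, he showed that negative weights recover the power for known covariance. The observation that nonnegative weights can cost power is thus due to him. The present paper treats the proportional regime of Li et al. (2016), which his results do not cover. It allows an arbitrary spectrum and does not restrict competitors to quadratic forms.

The first contribution is a sharp bound on the power of *convex* tests, those whose acceptance region is convex and symmetric in the difference of sample means. All procedures in the second paragraph are convex when their weights and cut-off values are computed from the residuals. For Gaussian data, $p/n\to\gamma\in(1,\infty)$, a well-conditioned $\Sigma$ of unknown orientation, and Gaussian versions of the quadratic priors of Li et al. (2016), the envelope of this class is the value of an explicit quadratic program.

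The second contribution is a bound on that program which does not involve the spectrum. Under the isotropic prior, optimally tuned RHT has efficiency at least $1-1/\gamma$ among convex tests. This is sharp up to $O(\gamma^{-2})$. Bounds for the other two canonical priors are also given.

The final contribution concerns what lies outside the convex class, again under the isotropic prior. The RHT statistic with a negative $\lambda$, rejecting for *small* values, can outperform every convex test by an arbitrarily large factor at any fixed $\gamma>1$. After this extension, no translation invariant test gains more than a factor $4(\sqrt\gamma+1)/(\sqrt\gamma-1)$ over the best ridge test, and the constant 4 cannot be lowered. Negative ridge parameters are known to help in regression (Kobak et al., 2020; Patil et al., 2024) and classification (Kim et al., 2022).

Section 2 defines convex tests and states their power envelope. Section 3 treats the efficiency of RHT, and Section 4 negative regularization. An example is worked out in Section 5, followed by a discussion in Section 6. Section 7 contains the proofs. The Appendix collects the cited tools and the random matrix calculations.

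## 2 Convex tests

### 2.1 Setting

Let $X_{ij}\sim\mathcal N(\mu_i,\Sigma)$, $j=1,\dots,n_i$, $i=1,2$, be independent. Put $n=n_1+n_2$, $N=n-2$ and $\mu=\mu_1-\mu_2$. The null hypothesis is $\mu=0$. Write
$$Y=(n_1n_2/n)^{1/2}(\bar X_1-\bar X_2),\qquad S_n=N^{-1}\mathbf X\mathbf X^T,$$
where the $N$ columns of $\mathbf X$ are orthonormal within-sample contrasts. They are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $Y$. Throughout, a *test* is a possibly randomized function of $(Y,\mathbf X)$, with rejection probability $\phi(Y,\mathbf X)$. Equivalently, it is unchanged when the same vector is added to all observations.

**Definition 2.1.** A test is *convex* if, for each value of $\mathbf X$ and of an independent randomization variable, the set of $Y$ for which it accepts is convex and symmetric about the origin.

Let $\Sigma_p$ be a sequence of covariance matrices. The conditions are as follows.

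- **C1** The eigenvalues of $\Sigma_p$ lie in a fixed interval $[\underline\tau,\overline\tau]\subset(0,\infty)$.
- **C2** $n_1/n\to\kappa\in(0,1)$ and $p/n\to\gamma\in(1,\infty)$.
- **C3** The empirical spectral distribution $H_p$ of $\Sigma_p$ converges weakly to $H$.
- **PA** Under the alternative, $\mu\sim\mathcal N\{0,n^{-1/2}p^{-1}f(\Sigma)\}$, where $f(\tau)=\pi_0+\pi_1\tau+\pi_2\tau^2$ is positive on $[\underline\tau,\overline\tau]$.

The canonical priors behind ARHT are $f=1$ (the isotropic prior), $f=\tau$ and $f=\tau^2$. Under **PA**,
$$Y\sim\mathcal N\{0,\Sigma+c_nN^{-1/2}f(\Sigma)\},\qquad c_n\to c=\kappa(1-\kappa)/\gamma .$$

To express that the eigenvectors are unknown, take $\Sigma=O\Sigma_pO^T$ with $O$ Haar distributed. Let $\alpha_n(\phi)$ and $\beta_n(\phi)$ be the rejection probabilities under the null and under **PA**, averaged over $O$. For orthogonally invariant tests such as RHT, the averaging has no effect. For other tests, a bound on $\beta_n$ also bounds the power at the least favorable orientation.

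Fix $\alpha\in(0,1)$ and let $\xi_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests has *efficacy* $E$ if $\alpha_n\to\alpha$ and
$$\beta_n\to\beta(E):=\Phi\big(-\xi_\alpha+c\sqrt{E/2}\big).$$
*Efficiency* is a ratio of efficacies. A test of efficiency $e$ needs $\mathbb E\|\mu\|^2$ to be larger by the factor $e^{-1/2}$ to match its competitor.

### 2.2 Asymptotic power of ridge tests

Let $\mathrm{RHT}(\lambda)=Y^T(S_n+\lambda I_p)^{-1}Y$ and $\hat U_k=N^{-1}\operatorname{tr}\{S_n(S_n+\lambda I_p)^{-k}\}$. The standardized statistic of Li et al. (2016), with $N$ in place of $n$, is
$$T_{n,p}(\lambda)=\frac{\mathrm{RHT}(\lambda)-N\hat U_1/(1-\hat U_1)}{\big[2N\{\hat U_1(1-\hat U_1)^{-3}-\lambda\hat U_2(1-\hat U_1)^{-4}\}\big]^{1/2}} .$$
A test based on it accepts whenever this expression is undefined.

Put $G=\gamma H$ and $g=\gamma-1$. For $t>0$ define
$$d_k(t)=\int\Big(\frac{\tau}{\tau+t}\Big)^k dG(\tau),\qquad \lambda(t)=t\{1-d_1(t)\}.$$
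Let $0<t_*<t_0$ solve $d_2(t_*)=1$ and $d_1(t_0)=1$. Since $\lambda'(t)=1-d_2(t)$, the function $\lambda(t)$ increases on $[t_*,\infty)$. It starts from $\lambda_*:=\lambda(t_*)<0$ and vanishes at $t_0$.

**Proposition 2.1.** *Suppose that **C1**–**C3** and **PA** hold, and let $\lambda=\lambda(t)$ with $t>t_*$, $t\ne t_0$. The test that rejects when $\operatorname{sgn}(\lambda)T_{n,p}(\lambda)>\xi_\alpha$ has efficacy*
$$\mathcal R(t)=\frac{1-d_2(t)}{d_2(t)}\Big\{\int\frac{f(\tau)}{\tau+t}\,dG(\tau)\Big\}^2. \tag{2.1}$$

For $\lambda>0$ this is the power formula of Li et al. (2016, Theorem 2.2) in another parametrization. The best efficacies with positive $\lambda$, and with $\lambda$ of either sign, are
$$E_{\rm RHT}=\sup_{t>t_0}\mathcal R(t),\qquad E_\pm=\sup_{t>t_*}\mathcal R(t).$$

### 2.3 The power envelope

Let $\nu$ be the limiting spectral distribution of $N^{-1}\mathbf X^T\mathbf X$. Let $m(z)=\int(x-z)^{-1}d\nu(x)$ and $w=-1/m$. The function $m$ extends continuously from $\mathbb C_+$ to $\mathbb R$, and $\nu$ has density $\pi^{-1}\operatorname{Im}m$ (Lemma A.1). Write $\mathcal S=\{x:\operatorname{Im}m(x)>0\}$ and $\mathcal S_0=\mathcal S\cup\{0\}$.

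Let $\rho$ be $\nu$ plus an atom of mass $g$ at zero. The atom accounts for the null space of $S_n$, and $\rho$ has total mass $\gamma$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho)$. Define
$$\delta(x)=|w(x)|^2/x,\quad \chi(x)=2\operatorname{Re}w(x)-x\quad(x\in\mathcal S),\qquad \delta(0)=t_0/g,\quad\chi(0)=-t_0 .$$
Here $\delta$ is the shrinkage function of Ledoit and Péché (2011). Further, let
$$\chi[x,y]=\frac{\chi(x)-\chi(y)}{x-y}\quad(x\ne y),\qquad \chi[0,0]=\frac{d_2(t_0)}{1-d_2(t_0)}-\frac1g,$$
$$K\psi(x)=\delta(x)^2\psi(x)+\delta(x)\int\chi[x,y]\,\delta(y)\psi(y)\,d\rho(y),\qquad b=\pi_0+\pi_1\delta+\pi_2K1 . \tag{2.2}$$
The operator $K$ is bounded and positive definite on $L^2(\rho)$ (Proposition A.1). With suprema over nonzero $\psi\in L^2(\rho)$, set
$$E_{\rm cvx}=\sup_{\psi\ge0}\frac{\langle\psi,b\rangle^2}{\langle\psi,K\psi\rangle},\qquad E_{\rm all}=\sup_{\psi}\frac{\langle\psi,b\rangle^2}{\langle\psi,K\psi\rangle}. \tag{2.3}$$

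**Theorem 2.1.** *Suppose that **C1**–**C3** and **PA** hold. Every sequence of convex tests with $\limsup\alpha_n(\phi_n)\le\alpha$ satisfies*
$$\limsup\beta_n(\phi_n)\le\beta(E_{\rm cvx}).$$
*Without convexity, the same holds with $E_{\rm all}$. The tests may depend on $f$ and on the eigenvalues of $\Sigma_p$. Neither bound can be lowered.*

The bound without convexity is a by-product of the proof. It serves as the benchmark in Section 4.

## 3 Efficiency of RHT among convex tests

Infima and suprema over $H$ refer to all distributions with compact support in $(0,\infty)$, with $\gamma$ fixed.

**Theorem 3.1.** *Suppose that **C1**–**C3** and **PA** hold.*

*(a) If $f=1$, then*
$$E_{\rm RHT}\ge\mathcal R(t_0)\ge\Big(1-\frac1\gamma\Big)E_{\rm cvx}, \tag{3.1}$$
*and the second inequality is an equality when $H$ is a point mass. Moreover,*
$$1-\frac1\gamma\;\le\;\inf_H\frac{E_{\rm RHT}}{E_{\rm cvx}}\;\le\;1-\frac1{\gamma+3}. \tag{3.2}$$

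*(b) If $f=\tau$, then $E_{\rm RHT}\ge E_{\rm cvx}/5$.*

*(c) If $f=\tau^2$, then $E_{\rm RHT}=E_{\rm cvx}=E_{\rm all}$.*

**Remark 3.1.** The bounds do not depend on the condition number of $\Sigma$. The value $\mathcal R(t_0)$ is the limit as $\lambda\downarrow0$, so (3.1) involves no optimization over $\lambda$. Consider $\gamma=10$, the largest ratio in the simulations of Li et al. (2016). Under the isotropic prior, no convex test can then lower the detectable value of $\mathbb E\|\mu\|^2$ by more than 5.2%.

## 4 Negative regularization

For $\lambda_*<\lambda<0$, the test of Proposition 2.1 rejects for large values of $\lambda\,\mathrm{RHT}(\lambda)$. This quadratic form has weight one on the null space of $S_n$ and, with probability tending to one, negative weights on its range. The test is therefore not convex. By (2.1), its limiting power still exceeds $\alpha$ under every prior in **PA**.

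**Theorem 4.1.** *Suppose that **C1**–**C3** and **PA** hold with $f=1$. For every $\gamma>1$:*

*(a) $\sup_H E_\pm/E_{\rm cvx}=\infty$.*

*(b) The efficiency of the best ridge test of either sign satisfies*
$$\frac14\cdot\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\;\le\;\inf_H\frac{E_\pm}{E_{\rm all}}\;\le\;\frac14 . \tag{4.1}$$
*The lower bound already holds with $\mathcal R(\sqrt2\,t_*)$ in place of $E_\pm$.*

By part (a), RHT, ARHT and all other convex tests have worst-case efficiency zero relative to $E_{\rm all}$. By part (b), extending the range of $\lambda$ is enough to make it positive.

## 5 An example

Let $0<s<1$ and $\ell=\gamma-s$. Suppose that $\Sigma_p$ has $\lfloor sN\rfloor$ eigenvalues equal to $L$ and the rest equal to one. Then $G$ has mass $s$ at $L$ and mass $\ell$ at $1$.

**Proposition 5.1.** *Let $f=1$ and $s+g\sqrt s\ge1$. As $L\to\infty$,*
$$E_{\rm RHT}\to\frac{g(1-s)^3}{s\ell+(1-s)^2},\qquad E_\pm\to\ell(1-\sqrt s)^2,$$
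$$\liminf E_{\rm cvx}\ge\frac{\ell(1-s)^3}{s\ell+1-s},\qquad \liminf E_{\rm all}\ge\ell(1-s)^2 .$$

The table evaluates these formulas and (3.1) at $\gamma=10$, $s=1/2$ and $\alpha=0.05$. The isotropic prior is scaled so that the bound for convex tests is one half. The entries are limits as $n\to\infty$ and then $L\to\infty$.

| Test | Efficacy for $f=1$ | Power |
|---|---|---|
| RHT with the best $\lambda>0$ | $0.225$ | $0.47$ |
| Any convex test | $\le0.250$ | $\le0.50$ |
| RHT with the best $\lambda<0$ | $0.815$ | $0.91$ |
| Best test | $\ge2.375$ | $>0.99$ |

## 6 Discussion

Under the isotropic prior, when $p$ is a large multiple of $n$ and nothing is known about the eigenvectors, a different positive shrinkage rule or a different norm can add little to tuned RHT. Any substantial gain requires leaving the convex class. The results do not limit procedures that exploit a known coordinate system, such as tests designed for a sparse $\Sigma$.

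Several questions remain. The worst-case constants in (3.2) and (4.1) are bracketed at finite $\gamma$, and the constant $1/5$ is not claimed to be sharp. The quantity $E_\pm$ refers to the best fixed $\lambda$, and a data-driven choice among negative values has not been analyzed. The proof of Theorem 2.1 uses Gaussianity in an essential way.

## 7 Proofs of the main results

Write $S=S_n$, $R(z)=(S-zI_p)^{-1}$ and $\overline{\operatorname{tr}}=N^{-1}\operatorname{tr}$. Put $r_\lambda(x)=\lambda/(x+\lambda)$ and $r_0=\mathbf 1_{\{0\}}$. Let $\mathcal L$ be the linear span of $\{r_\lambda:\lambda>0\}$. It is dense in $C[0,A]$ for every $A$, and hence in $L^2(\rho)$.

### 7.1 Preliminary identities

Let $Q_x(\tau)=|\tau-w(x)|^2$ for $x\in\mathcal S$, and let $Q_0(\tau)=\tau(\tau+t_0)$. For all $x\in\mathcal S_0$,
$$Q_x(\tau)=\tau^2-\{x+\chi(x)\}\tau+x\delta(x). \tag{7.1}$$
Define $dP_x=\tau^2Q_x(\tau)^{-1}dG$. Then
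$$\int dP_x=1,\qquad\int\tau^{-1}dP_x=1/\delta(x). \tag{7.2}$$
For $x\in\mathcal S$, these follow by taking imaginary parts in $F(w)=x$ and $F(w)/w=x/w$, with $F$ as in (A.1). For $x=0$, they follow from $d_1(t_0)=1$.

Integrating
$$\frac{Q_x(\tau)}{\tau(\tau+t)}=1+\frac{Q_x(0)}{t\tau}-\frac{Q_x(-t)}{t(\tau+t)}$$
against $P_x$ gives
$$Q_x(-t)\int\frac{dP_x}{\tau+t}=x+\lambda(t),\qquad t>0. \tag{7.3}$$

Proposition A.1 shows that $\chi[x,y]\ge0$. For $x>y$, the function $Q_y-Q_x$ is therefore affine with positive slope $(x-y)(1+\chi[x,y])$. The density of $P_x-P_y$ can change sign only once, from negative to positive. Hence
$$P_x\text{ is stochastically nondecreasing in }x\in\mathcal S_0. \tag{7.4}$$
In particular, $\delta$ is nondecreasing.

### 7.2 Proof of Proposition 2.1

Let $\psi$ be bounded and continuous. Given $S$, the form $Y^T\psi(S)Y$ is a sum of independent $\chi^2_1$ variables with bounded weights. By Lyapunov's theorem and Proposition A.1(a), under **PA**,
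$$\frac{Y^T\psi(S)Y-\operatorname{tr}\{\psi(S)\Sigma\}}{\sqrt{2N}}\Longrightarrow\mathcal N\Big(\frac{c\langle\psi,b\rangle}{\sqrt2},\ \langle\psi,K\psi\rangle\Big). \tag{7.5}$$
Under the null the limit has mean zero and the same variance.

By Lemma A.1(b), there is a closed disc centered at $-\lambda$ that contains no eigenvalue of $S$ on an event $\Omega_n$ with $\mathbb P(\Omega_n)\to1$. Thus (7.5) applies to $\psi=r_\lambda$. By (A.2), $\langle r_\lambda,b\rangle>0$ and $\langle r_\lambda,b\rangle^2/\langle r_\lambda,Kr_\lambda\rangle=\mathcal R(t)$. It remains to check the scaling and centering.

Since $m(-\lambda)=1/t$, we have, in probability,
$$\hat U_1\to1-\lambda/t,\qquad\hat U_2\to1/t-\lambda t^{-2}\{1-d_2(t)\}^{-1}.$$
The expression in braces in the denominator of $T_{n,p}$ therefore tends to $(t/\lambda)^2d_2/(1-d_2)=\lambda^{-2}\langle r_\lambda,Kr_\lambda\rangle$.

For the centering, let
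$$e_n(z)=\overline{\operatorname{tr}}\{\Sigma R(z)\}\big[1-\overline{\operatorname{tr}}\{SR(z)\}\big]-\overline{\operatorname{tr}}\{SR(z)\}.$$
By (A.4) with $k=1$, $\mathbb E|e_n(z)|\le CN^{-1}|\operatorname{Im}z|^{-C}$ on the boundary of the disc, for some $C\ge1$. Put $q=1/(2C)$. On $\Omega_n$, the function $|e_n|^q$ is subharmonic in the disc. Averaging over the boundary and applying Jensen's inequality gives $\mathbb E\{\mathbf 1_{\Omega_n}|e_n(-\lambda)|^q\}=O(N^{-q})$. Hence
$$\operatorname{tr}\{\Sigma R(-\lambda)\}=N\hat U_1/(1-\hat U_1)+O_P(1),$$
which completes the proof. ∎

### 7.3 Proof of Theorem 2.1

The idea is to add noise to $Y$ along the eigenvectors of $S$. This can only increase the rejection probability of a convex test. For suitable noise, the result is indistinguishable from an alternative whose distance from the null is governed by $E_{\rm cvx}$.

Let $E$ denote $E_{\rm cvx}$ in the convex case and $E_{\rm all}$ otherwise. Convexity is used only through the following consequence of Lemma A.2:

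**(M)** For fixed $\mathbf X$, the mean of $\phi(Y,\mathbf X)$ over $Y\sim\mathcal N(0,C)$ is nondecreasing in $C$ for the positive semidefinite order.

Steps 1–4 prove the bound under the extra assumption that $\phi$ is smooth in $Y$, with Hessian $\Xi$ satisfying $\|\Xi\|_F\le1/\epsilon$ for a fixed $\epsilon>0$. Step 5 removes this assumption.

*Step 1: choice of the noise.* In the convex case, let $\psi_*$ maximize $2\langle\psi,b\rangle-\langle\psi,K\psi\rangle$ over $\psi\ge0$. The maximizer exists because $K\ge\underline\tau^2$, and the maximum is $E$ because $b\ge0$. The first-order conditions are
$$v_*:=K\psi_*-b\ge0,\qquad\langle\psi_*,K\psi_*\rangle=\langle\psi_*,b\rangle=E .$$
In the unrestricted case, take $\psi_*=K^{-1}b$ and $v_*=0$.

Given $\eta>0$, choose $\psi\in\mathcal L$ and a bounded Lipschitz $v\ge0$, within distance one of $\psi_*$ and $v_*$, such that
$$\langle\psi,K\psi\rangle\le E+\eta,\qquad\|K\psi-b-v\|\le\eta. \tag{7.6}$$
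In the unrestricted case take $v=0$.

*Step 2: interpolation.* For a bounded symmetric matrix $A=A(\Sigma,\mathbf X)$, let $\mathbb P_A$ be the law of $(\Sigma,\mathbf X,Y)$ under which
$$Y\mid\Sigma,\mathbf X\sim\mathcal N(0,\Sigma+c_nN^{-1/2}A).$$
Put $A_0=f(\Sigma)+v(S)$, $A_1=\Sigma\psi(S)\Sigma$, $M=A_1-A_0$ and $A_u=A_0+uM$. Then $\alpha_n(\phi)=\mathbb E_0\phi$. By **(M)**, or trivially if $v=0$, we have $\beta_n(\phi)\le\mathbb E_{A_0}\phi$. The heat equation for Gaussian densities gives
$$\mathbb E_{A_1}\phi-\mathbb E_{A_0}\phi=\frac{c_n}{2\sqrt N}\int_0^1\mathbb E_{A_u}\operatorname{tr}(M\Xi)\,du .$$

Let $L_u=d\mathbb P_{A_u}/d\mathbb P_0$. Let $e_j=O(N^{-1/2})$ be the eigenvalues of $c_nN^{-1/2}\Sigma^{-1/2}A_u\Sigma^{-1/2}$. For large $n$,
$$\mathbb E_0(L_u^2\mid\Sigma,\mathbf X)=\prod_j(1-e_j^2)^{-1/2}\le\exp\big[C\{1+\overline{\operatorname{tr}}\,\psi(S)^2+\overline{\operatorname{tr}}\,v(S)^2\}\big].$$
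The right side converges boundedly in probability to $\exp\{C(1+\|\psi\|^2+\|v\|^2)\}$. By Cauchy–Schwarz,
$$\limsup|\mathbb E_{A_1}\phi-\mathbb E_{A_0}\phi|\le C'\limsup\big[N^{-1}\mathbb E_0\{\operatorname{tr}(M\Xi)\}^2\big]^{1/2}, \tag{7.7}$$
where $C'$ does not depend on $\eta$.

*Step 3: sign symmetry.* Let $\tilde S=(\mathbf X\mathbf X^T+YY^T)/(N+1)$, and let $\tilde M$ be $M$ with $S$ replaced by $\tilde S$. By Lemma A.3, $\mathbb E_0\|M-\tilde M\|_F^2=O(1)$. Thus $\tilde M$ may replace $M$ in (7.7).

Choose an orthonormal eigenbasis $(u_i)$ of $\tilde S$, uniformly at random within its null space. Under $\mathbb P_0$, the conditional law of $\Sigma$ given the data and this basis has density proportional to $\exp\{-(N+1)\operatorname{tr}(\tilde S\Sigma^{-1})/2\}$ with respect to the Haar law. It is invariant under $\Sigma\mapsto\Gamma\Sigma\Gamma$ for each $\Gamma=\sum_i\pm u_iu_i^T$. This map sends $\tilde M$ to $\Gamma\tilde M\Gamma$ and leaves $\Xi$ unchanged, since $\Xi$ is a function of the data.

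Average over the signs and write matrix entries in the basis $(u_i)$. Then
$$\mathbb E_0\{\operatorname{tr}(\tilde M\Xi)\}^2=\mathbb E_0\Big\{\Big(\sum_i\tilde M_{ii}\Xi_{ii}\Big)^2+2\sum_{i\ne j}\tilde M_{ij}^2\Xi_{ij}^2\Big\}\le\epsilon^{-2}\,\mathbb E_0\Big(\sum_i\tilde M_{ii}^2+2\|\tilde M\|_{\rm op}^2\Big).$$
The operator norm is bounded. Proposition A.1(c), applied to $\tilde S$, and (7.6) show that (7.7) is at most $C'\eta/\epsilon$.

*Step 4: the Neyman–Pearson bound.* Under $\mathbb P_0$, given $(\Sigma,\mathbf X)$,
$$\log L_1=\frac12\sum_j\Big\{\frac{e_j}{1+e_j}z_j^2-\log(1+e_j)\Big\}$$
with independent standard normal $z_j$. Here $\sum_je_j^2\to2\sigma^2:=c^2\langle\psi,K\psi\rangle$ in probability. Hence $\log L_1\Longrightarrow\mathcal N(-\sigma^2/2,\sigma^2)$. Since $L_1$ is bounded in $L^2$, the Neyman–Pearson lemma gives $\limsup\mathbb E_{A_1}\phi\le\Phi(-\xi_\alpha+\sigma)$. Therefore
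$$\limsup\beta_n(\phi)\le\beta(E+\eta)+C'\eta/\epsilon .$$
Letting $\eta\downarrow0$ proves the bound for smooth tests.

*Step 5: general tests.* Fix $0<\epsilon<\underline\tau$ and define
$$\phi^\epsilon(y,\mathbf x)=\mathbb E\,\phi(y+\sqrt\epsilon\,z,\ \mathbf x+\sqrt\epsilon\,\mathbf Z),$$
where $z$ and $\mathbf Z$ have independent standard normal entries. Consider the model with covariance $\Sigma-\epsilon I_p$ and prior polynomial $f(\cdot+\epsilon)$. In that model $\phi^\epsilon$ has the size and power that $\phi$ has in the original one, and it inherits **(M)**. Its Hessian is $\epsilon^{-1}\mathbb E\{\phi\,(zz^T-I_p)\}$. This has Frobenius norm at most $1/\epsilon$, since $|\operatorname{Cov}(\phi,z^TAz)|\le\|A\|_F$ for symmetric $A$.

Mark the quantities of the shifted model with a subscript $\epsilon$. Steps 1–4 give $\limsup\beta_n(\phi)\le\beta(E_\epsilon)$. It remains to show that $\limsup_{\epsilon\downarrow0}E_\epsilon\le E$.

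Take $\psi$ and $v$ from (7.6) for the original model. Write $b_\epsilon=K_\epsilon\psi-v-(K_\epsilon\psi-b_\epsilon-v)$ in (2.3). Cauchy–Schwarz and $v\ge0$ give
$$E_\epsilon^{1/2}\le\langle\psi,K_\epsilon\psi\rangle_\epsilon^{1/2}+(\underline\tau-\epsilon)^{-1}\|K_\epsilon\psi-b_\epsilon-v\|_\epsilon. \tag{7.8}$$

As $\epsilon\downarrow0$, $F_\epsilon\to F$ locally uniformly on $\mathbb C_+$. By Hurwitz's theorem and Lemma A.1(a), $w_\epsilon(x)\to w(x)$ for $x\in\mathcal S$. Scheffé's lemma then gives $\rho_\epsilon\to\rho$ in total variation. The value of $t$ corresponding to each fixed $\lambda\ge0$ also converges. By (A.3), the uniformly bounded functions $K_\epsilon\psi$ and $b_\epsilon$ converge pointwise on $\mathcal S_0$. The right side of (7.8) thus has limit at most $(E+\eta)^{1/2}+\eta/\underline\tau$, and $\eta$ is arbitrary.

*Step 6: sharpness.* Let $\psi$ be bounded and Lipschitz with $\langle\psi,b\rangle>0$. By Lemma A.3 and the Gaussian Poincaré inequality, $\operatorname{tr}\{\psi(S)\Sigma\}$ has variance $O(1)$. Its mean does not depend on $O$. By (7.5), the test that rejects when
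$$Y^T\psi(S)Y>\mathbb E\operatorname{tr}\{\psi(S)\Sigma\}+\xi_\alpha\{2N\langle\psi,K\psi\rangle\}^{1/2}$$
has efficacy $\langle\psi,b\rangle^2/\langle\psi,K\psi\rangle$. It is convex if $\psi\ge0$. Such functions approach both suprema in (2.3). ∎

### 7.4 Proof of Theorem 3.1

Let $V=\langle r_0,Kr_0\rangle=t_0^2d_2(t_0)/\{1-d_2(t_0)\}$. Part (a) rests on a pointwise bound for the kernel of $K$.

**Proposition 7.1.** *If $x,y\in\mathcal S_0$ are distinct or both zero, then*
$$\delta(x)\delta(y)\{1+g\chi[x,y]\}\ge V/g .$$

*Proof.* Write $\delta_x=\delta(x)$ and $h_x=\{\int(\tau+t_0)^{-1}dP_x\}^{-1}$. Then $h_0=t_0/\{1-d_2(t_0)\}$, so that $V/g=\delta_0(h_0-t_0)$. By (7.4), $\delta_x\ge\delta_0$ and $h_x\ge h_0$. Since $\chi[x,y]\ge0$ and $g\delta_0=t_0$, the left side of the claim is at least $\delta_x\delta_y+\delta_0t_0\chi[x,y]$. It therefore suffices to prove
$$t_0\{1+\chi[x,y]\}+\delta_x\delta_y/\delta_0\ge h_0. \tag{7.9}$$

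For $x=y=0$ this is an equality. For $y=0<x$, the left side is $Q_x(-t_0)/x$ by (7.1), and this equals $h_x\ge h_0$ by (7.3). If $H$ is a point mass at $\tau$, then $\delta\equiv\tau$ and $h_0=\tau+t_0$, so (7.9) is clear. Now let $x\ne y$ lie in $\mathcal S$, and suppose that $H$ is not a point mass.

*Reduction to two atoms.* Apply Lemma A.4 to the measure
$$d\Lambda=\frac{\tau\,dG}{(\tau+t_0)Q_xQ_y}.$$
Let $G'$ be related in the same way to its two-point rule $\Lambda'$. Then, for some $\vartheta\in(0,1]$,
$$\int\frac{\tau\,dG'}{Q_z}=\frac1{\delta_z}\quad(z=x,y),\qquad\int\frac{\tau^2dG'}{Q_z}=\vartheta\quad(z=0,x,y),$$
$$\int\frac{dG'}{\tau+t_0}\le\frac1{\delta_0},\qquad\int\frac{\tau\,dG'}{(\tau+t_0)^2}\le\frac1{h_0}.$$
To verify these, write each integral against $\Lambda'$. The integrands in the first group are cubic polynomials. Those in the second are monic quartics, which all have the same nonnegative quadrature error. The last two are $Q_xQ_y/\tau$ and $Q_xQ_y/(\tau+t_0)$. Each is a cubic plus a positive multiple of $1/\tau$ or $1/(\tau+t_0)$, and so has positive fourth derivative.

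Put $\hat G=G'/\vartheta$ and mark its quantities with hats. It has mass greater than one, and $\hat t_0=t_0$. The imaginary parts used for (7.2) show that $\hat F\{w(z)\}=z/\vartheta$ for $z=x,y$. By Lemma A.1(a), the points $\hat z=z/\vartheta$ lie in $\hat{\mathcal S}$, with $\hat w(\hat z)=w(z)$. Consequently
$$\hat\delta_{\hat z}=\vartheta\delta_z\ \ (z=x,y),\qquad1+\hat\chi[\hat x,\hat y]=\vartheta\{1+\chi[x,y]\},\qquad\hat\delta_0\ge\vartheta\delta_0,\qquad\hat h_0\ge\vartheta h_0 .$$
Thus (7.9) for $\hat G$ implies (7.9) for $G$.

*Two atoms.* Let $G$ have masses $g_1,g_2$ at $\tau_1<\tau_2$. For $z\in\{0,x,y\}$, both roots of the polynomial $Q_z$ solve $F=z$. Hence, for some real $a_z$,
$$\{F(u)-z\}(u-\tau_1)(u-\tau_2)=Q_z(u)(u-a_z). \tag{7.10}$$
Evaluation at $u=0$ gives $a_z=\tau_1\tau_2/\delta_z$ for $z\ne0$. For $z=0$, the same formula follows by differentiating and using $F'(0)=-g$. By (7.2) and (7.4), $\tau_1<a_x,a_y\le a_0<\tau_2$. Moreover $F(a_z)=z$.

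Comparing coefficients of $u^2$ in (7.10) shows that $\chi(z)+a_z$ does not depend on $z$. Therefore
$$\frac1{\chi[x,y]}=-F[a_x,a_y],\qquad\text{where}\quad-F[a,a']=\sum_{j=1}^2\frac{g_j\tau_j^2}{(a-\tau_j)(a'-\tau_j)}-1$$
and brackets denote divided differences.

Set $a=a_xa_y/a_0\le a_0$, so that $\delta_x\delta_y/\delta_0=\tau_1\tau_2/a$. If $a\le\tau_1$, the left side of (7.9) is at least $t_0+\tau_2\ge h_0$.

Suppose that $a>\tau_1$. The pairs $(a_x,a_y)$ and $(a,a_0)$ have equal products. Also $a_x+a_y\le a+a_0$, because $(a_0-a_x)(a_0-a_y)\ge0$. Hence
$$(a_x-\tau_j)(a_y-\tau_j)\ge(a-\tau_j)(a_0-\tau_j)>0,\qquad j=1,2.$$
Using (7.10) with $z=0$, we obtain
$$0<\frac1{\chi[x,y]}\le-F[a,a_0]=\frac{a(a+t_0)}{(a-\tau_1)(\tau_2-a)}.$$
The left side of (7.9) is therefore at least
$$t_0+\frac{t_0(a-\tau_1)(\tau_2-a)}{a(a+t_0)}+\frac{\tau_1\tau_2}a=\frac{(\tau_1+t_0)(\tau_2+t_0)}{a+t_0}\ge\frac{(\tau_1+t_0)(\tau_2+t_0)}{a_0+t_0}.$$
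The last expression equals $h_0$, since $a_0=\tau_2P_0\{\tau_1\}+\tau_1P_0\{\tau_2\}$ by (7.2). ∎

*Proof of part (a).* Let $\psi\ge0$. By Cauchy–Schwarz, $\int\psi^2\delta^2d\rho\ge\gamma^{-1}(\int\psi\delta\,d\rho)^2$. Since $\chi[x,y]\ge0$ and $\gamma>g$, Proposition 7.1 gives
$$\langle\psi,K\psi\rangle\ge\frac1\gamma\iint\psi(x)\psi(y)\delta(x)\delta(y)\{1+\gamma\chi[x,y]\}\,d\rho(x)\,d\rho(y)\ge\frac V{\gamma g}\langle\psi,1\rangle^2 .$$
Thus $E_{\rm cvx}\le\gamma g/V$. As $\mathcal R(t_0)=g^2/V$, this proves (3.1). If $H$ is a point mass at $\tau$, then $\mathcal R(t_0)=g/\tau^2$, while $\psi=1$ gives $E_{\rm cvx}\ge\gamma/\tau^2$. Equality follows.

For the upper bound in (3.2), let $\sigma\in(0,1)$ solve $\sigma^2+g\sigma=1$, and take $s=\sigma^2$ in Proposition 5.1. Then $g=(1-s)/\sigma$ and $\ell=(1-s)(1+\sigma)/\sigma$. Hence
$$\limsup_{L\to\infty}\frac{E_{\rm RHT}}{E_{\rm cvx}}\le\frac g\ell\cdot\frac{s\ell+1-s}{s\ell+(1-s)^2}=\frac{1+\sigma+\sigma^2}{(1+\sigma)^2}=1-\frac1{\gamma+1+2\sigma}<1-\frac1{\gamma+3}.$$

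*Proof of part (b).* For $\psi\ge0$, dropping nonnegative terms gives
$$\langle\psi,K\psi\rangle\ge V\psi(0)^2+\int\psi^2\delta^2d\nu,\qquad\text{while}\qquad\langle\psi,b\rangle=t_0\psi(0)+\int\psi\delta\,d\nu .$$
Hence $E_{\rm cvx}\le t_0^2/V+1=\mathcal R(t_0)+1$. Since $d_2\le d_1$, the choice $d_1(t)=1/2$ in (2.1) gives $E_{\rm RHT}\ge1/4$. So $E_{\rm cvx}\le5E_{\rm RHT}$.

*Proof of part (c).* Here $b=K1$, so both suprema in (2.3) are attained at $\psi=1$. Their value is $\int\tau^2dG=\lim_{t\to\infty}\mathcal R(t)$. ∎

### 7.5 Proof of Theorem 4.1

Proposition 5.1 applies for $s$ close to one. Together with (3.1), it gives
$$\liminf_{L\to\infty}\frac{E_\pm}{E_{\rm cvx}}\ge\frac{s\ell^2}{4\gamma(1-s)},\qquad\limsup_{L\to\infty}\frac{E_\pm}{E_{\rm all}}\le\frac1{(1+\sqrt s)^2}.$$
Letting $s\uparrow1$ proves part (a) and the upper bound in (4.1).

For the lower bound, put
$$J=\int|m|^2d\nu,\qquad B=\int\frac{\tau^2\,dG}{(\tau+t_*)^3}.$$
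Up to normalization, $J$ is the free Fisher information of $\nu$ (Voiculescu, 1993). The bound follows by combining the three inequalities
$$E_{\rm all}\le\gamma gJ,\qquad J\le B/t_*,\qquad\mathcal R(\sqrt2\,t_*)\ge(\gamma-\sqrt\gamma)^2B/(4t_*). \tag{7.11}$$

Write $m=m_1+im_2$ on $\mathbb R$. If $A(z)$ is a real polynomial in $z$ and $m(z)$ that is $O(|z|^{-2})$ at infinity, Cauchy's theorem gives
$$\int\operatorname{Im}A(x)\,dx=0,\qquad A(-\lambda)=\frac1\pi\int\frac{\operatorname{Im}A(x)}{x+\lambda}\,dx\quad(\lambda>\lambda_*). \tag{7.12}$$

*First inequality.* For $\lambda=\lambda(t)>0$ let $q_\lambda(x)=t-t^2/(x+\lambda)$. From $m(-\lambda)=1/t$ and (A.2),
$$\int q_\lambda q_{\lambda'}\,d\nu=tt'\Big(\frac{t-t'}{\lambda-\lambda'}-1\Big)=\langle r_\lambda,Kr_{\lambda'}\rangle .$$
Let $\Delta=-2gm_1+x(3m_1^2-m_2^2)$, so that $\operatorname{Im}(gm^2-xm^3)=-m_2\Delta$. By (7.12),
$$\int q_\lambda\Delta\,d\nu=g+\lambda/t=\langle r_\lambda,1\rangle .$$
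Cauchy–Schwarz and the density of $\mathcal L$ now give $E_{\rm all}\le\int\Delta^2d\nu$.

Direct expansion shows that
$$m_2\{\Delta^2-|m|^2(g-2xm_1)^2\}=\operatorname{Im}\{m^3(g-xm)^2\},$$
and the right side integrates to zero by (7.12). Next, the identity $\int Q_x\tau^{-2}dP_x=\gamma$ and (7.2) give
$$j(x):=\int\tau^{-2}dP_x=|m|^2(g-2xm_1)=g|m|^2-2m_1/\delta .$$
It follows that $\int\Delta^2d\nu=\int j\,(g-2xm_1)\,d\nu$.

For bounded $\varphi$, symmetrization gives
$$-2\int\varphi\,m_1\,d\nu=\lim_{\eta\downarrow0}\iint\varphi[x,y]\,\frac{(x-y)^2}{(x-y)^2+\eta^2}\,d\nu(x)\,d\nu(y).$$
By (7.4), $j$ and $1/\delta$ are positive and nonincreasing. For $\varphi(x)=xj(x)$ we have $\varphi[x,y]\le j(x)$, and so $\int\Delta^2d\nu\le\gamma\int j\,d\nu$. For $\varphi=1/\delta$ we have $\varphi[x,y]\le0$, and so $\int j\,d\nu\le gJ$.

*Second inequality.* Let $x\in\mathcal S$. By (7.2), $1\ge d_2(|w(x)|)$, so $|w(x)|\ge t_*$. The affine function $(\tau+t_*)^2-Q_x(\tau)$ is thus nonpositive at zero. The sign-change argument for (7.4) shows that $P_x$ is stochastically at least as large as the probability measure $\tau^2(\tau+t_*)^{-2}dG$. Hence (7.3) gives $x+\lambda_*\le B|w(x)+t_*|^2$. Since $t_*|m|\le1$,
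$$|m|^2\le B\,\frac{|1-t_*m|^2}{x+\lambda_*}\le B\,\frac{2(1-t_*m_1)}{x+\lambda_*}.$$
For $t>t_*$, (7.12) with $A=m^2$ gives
$$\int\frac{2(1-t_*m_1)}{x+\lambda(t)}\,d\nu=\frac2t-\frac{t_*}{t^2}.$$
Monotone convergence as $t\downarrow t_*$ yields $J\le B/t_*$.

*Third inequality.* Let $t=\sqrt2\,t_*$ and $u(\tau)=(\tau+t_*)/(\tau+t)\ge t_*/t$. Then
$$1-d_2(t)=d_2(t_*)-d_2(t)=(t-t_*)\int\frac{\tau^2u(1+u)}{(\tau+t_*)^3}\,dG\ge Bt_*\Big(1-\frac{t_*^2}{t^2}\Big)=\frac{Bt_*}2 .$$
Also $d_2(t)\le1$ and $d_1(t)\le\{\gamma d_2(t)\}^{1/2}\le\sqrt\gamma$. Substituting into $\mathcal R(t)=(\gamma-d_1)^2(1-d_2)/(t^2d_2)$ completes the proof of (7.11). ∎

### 7.6 Proof of Proposition 5.1

Put $y=\ell/(1+t)^2$. As $L\to\infty$, locally uniformly in $t$,
$$\mathcal R(t)\to\frac{\ell y(1-s-y)}{s+y}.$$
Large $t$ may be ignored, because $\mathcal R(t)\le\gamma^2/\{t^2d_2(t)\}\le4\gamma^2/\{s\min(t,L)^2\}$. In the limit, $t_0$ corresponds to $y_0=(1-s)^2/\ell$, and $t_*$ to $y=1-s$.

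The limiting function increases up to $y=\sqrt s-s$, where it equals $\ell(1-\sqrt s)^2$, and then decreases. The condition $s+g\sqrt s\ge1$ is equivalent to $y_0\le\sqrt s-s$. The supremum over positive $\lambda$ is therefore the value at $y_0$. This gives the first two limits.

For the other two, use (A.2), letting first $L\to\infty$ and then $\lambda,\lambda'\to\infty$. Then $t=(\lambda+\ell)/(1-s)+o(1)$, and
$$\langle r_\lambda,1\rangle=\ell+o(1),\qquad\langle r_\lambda,Kr_{\lambda'}\rangle=\frac s{1-s}\,tt'+\frac\ell{(1-s)^2}+o(1).$$
Take $\lambda'=2\lambda$ and $\psi=(1+k)r_\lambda-kr_{2\lambda}$ with $k$ bounded. Then $\langle\psi,1\rangle\to\ell$ and
$$\langle\psi,K\psi\rangle=\frac s{1-s}\{(1+k)t-kt'\}^2+\frac\ell{(1-s)^2}+o(1).$$
For $k=1$, the function $\psi=2\lambda^2/\{(x+\lambda)(x+2\lambda)\}$ is positive, and the term in braces tends to $\ell/(1-s)$. This gives the bound for $E_{\rm cvx}$. For $k=t/(t'-t)$, that term vanishes, which gives the bound for $E_{\rm all}$. ∎

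## Appendix

### Technical tools

**Lemma A.1** (Silverstein, 1995; Silverstein and Choi, 1995; Bai and Silverstein, 1998). *Assume **C1**–**C3**, and let*
$$F(u)=u+\int\frac{\tau u}{u-\tau}\,dG(\tau). \tag{A.1}$$

*(a) The spectral distribution of $N^{-1}\mathbf X^T\mathbf X$ converges weakly in probability to $\nu$. For $z\in\mathbb C_+$, $w(z)$ is the unique root of $F=z$ in $\mathbb C_+$. The support of $\nu$ is a compact subset of $[-\lambda_*,\infty)$, and $w\{-\lambda(t)\}=-t$ for $t>t_*$. The function $m$ extends continuously to $\mathbb R$, and $\nu$ has density $\pi^{-1}\operatorname{Im}m$. A real $x$ lies in $\mathcal S$ exactly when $F=x$ has a root in $\mathbb C_+$, and that root is $w(x)$.*

*(b) There is an $A<\infty$ such that, for each $a<-\lambda_*$, all nonzero eigenvalues of $S_n$ lie in $[a,A]$ with probability tending to one.*

The last assertion of (a) follows from uniqueness in $\mathbb C_+$ and the open mapping theorem. Part (b) is the theorem that no eigenvalues lie outside the support. It applies because $\lambda_*=\min_t\lambda(t)$ is continuous in $(\gamma,H)$, and because **C1** and **C2** keep the nonzero eigenvalues away from zero.

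**Lemma A.2** (Anderson, 1955). *The probability that $\mathcal N(0,C)$ assigns to a convex set symmetric about the origin is nonincreasing in $C$ for the positive semidefinite order.*

**Lemma A.3.** *For symmetric matrices $A,A'$ and Lipschitz $\psi$, $\|\psi(A)-\psi(A')\|_F\le\operatorname{Lip}(\psi)\|A-A'\|_F$.*

Indeed, the square of the left side is $\sum_{i,j}\{\psi(a_i)-\psi(a_j')\}^2(u_i^Tu_j')^2$, in terms of the eigenpairs of the two matrices.

**Lemma A.4** (Gauss quadrature; see Gautschi, 2004). *Let $\Lambda$ be a finite positive measure on a compact interval, with at least two support points. There is a positive measure $\Lambda'$ on two distinct points of the interval with the same moments of order at most three. If $\varphi$ is smooth and $\varphi^{(4)}\ge0$ on the interval, then $\int\varphi\,d\Lambda'\le\int\varphi\,d\Lambda$.*

### Key proposition used in the proofs

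The limits of traces with one and two resolvents are known (Ledoit and Péché, 2011; Li et al., 2016). Diagonal entries of deterministic matrices in the sample eigenbasis were studied by Lin and Pan (2024). Part (c) below needs such entries for a matrix that depends on $S$. Controlling them by traces with several resolvents is a standard device in quantum ergodicity; see Cipolloni et al. (2021).

**Proposition A.1.** *Assume **C1**–**C3**, let $f$ be as in **PA**, and let $\psi$ and $v$ be bounded and continuous.*

*(a) The kernel $\chi[x,y]$ is nonnegative. The operator $K$ is self-adjoint, with $\underline\tau^2\le K\le\overline\tau^2$ and $\|K\psi\|_\infty\le\overline\tau^2\|\psi\|_\infty$. In probability,*
$$\overline{\operatorname{tr}}\{\psi(S)\Sigma\psi(S)\Sigma\}\to\langle\psi,K\psi\rangle,\qquad\overline{\operatorname{tr}}\{\psi(S)f(\Sigma)\}\to\langle\psi,b\rangle .$$
*In particular, $b\ge0$.*

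*(b) Let $\lambda=\lambda(t)$ and $\lambda'=\lambda(t')$ with $t,t'>t_*$, and put $d=\int\tau^2\{(\tau+t)(\tau+t')\}^{-1}dG$. Then*
$$\langle r_\lambda,Kr_{\lambda'}\rangle=tt'\Big(\frac{t-t'}{\lambda-\lambda'}-1\Big)=\frac{tt'd}{1-d},\qquad\langle r_\lambda,b\rangle=t\int\frac{f(\tau)}{\tau+t}\,dG, \tag{A.2}$$
*with the difference quotient read as a derivative if $t=t'$. For $\lambda>0$ and $x\in\mathcal S_0$,*
$$Kr_\lambda(x)=t\,\delta(x)\,\frac{\chi(x)+t-\lambda}{x+\lambda},\qquad K1(x)=\delta(x)\Big\{\chi(x)+\int\tau\,dG\Big\}. \tag{A.3}$$

*(c) Let $(s_i,u_i)$ be the eigenpairs of $S$, with a uniformly random orthonormal basis of the null space. Then*
$$\limsup\frac1N\,\mathbb E\sum_{i=1}^p\big[u_i^T\{\Sigma\psi(S)\Sigma-f(\Sigma)-v(S)\}u_i\big]^2\le\|K\psi-b-v\|^2 .$$

*Proof.* None of the statements depends on $O$, so $\Sigma$ may be taken deterministic.

*Step 1: a recursion for traces.* Let $R_j=R(z_j)$ with $z_j\notin[0,\infty)$, and put $\Pi_{i:j}=R_i\Sigma R_{i+1}\cdots\Sigma R_j$. Gaussian integration by parts in $\mathbf X$ gives
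$$\mathbb E\,\overline{\operatorname{tr}}(S\Pi_{1:k})=\mathbb E\,\overline{\operatorname{tr}}(\Sigma\Pi_{1:k})-\sum_{j=1}^k\mathbb E\Big\{\overline{\operatorname{tr}}(\Sigma\Pi_{1:j})\,\overline{\operatorname{tr}}(S\Pi_{j:k})+N^{-1}\overline{\operatorname{tr}}(S\Pi_{j:k}^T\Sigma\Pi_{1:j})\Big\}.$$
Each normalized trace is bounded and, by the Gaussian Poincaré inequality, has variance $O(N^{-2})$. Hence
$$\mathbb E\Big|\overline{\operatorname{tr}}(S\Pi_{1:k})-\overline{\operatorname{tr}}(\Sigma\Pi_{1:k})+\sum_{j=1}^k\overline{\operatorname{tr}}(\Sigma\Pi_{1:j})\,\overline{\operatorname{tr}}(S\Pi_{j:k})\Big|=O(N^{-1}). \tag{A.4}$$
The constant is polynomial in the $|z_j|$ and in the reciprocals of their distances to $[0,\infty)$.

Put $w_j=w(z_j)$ and $\theta_j=w_j/z_j$. By Lemma A.1, $\overline{\operatorname{tr}}(SR_j)\to1-1/\theta_j$. Also $R_kSR_1=(z_1R_1-z_kR_k)/(z_1-z_k)$. Induction in (A.4) shows that $\overline{\operatorname{tr}}(\Sigma\Pi_{1:k})$ and $\overline{\operatorname{tr}}(S\Pi_{1:k})$ have limits in probability, denoted $W_{1\dots k}$ and $U_{1\dots k}$. They satisfy $W_1=\theta_1-1$ and, for $k\ge2$,
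$$U_{1\dots k}=\frac{z_1W_{1,2,\dots,k-1}-z_kW_{k,2,\dots,k-1}}{z_1-z_k},\qquad W_{1\dots k}=\theta_k\Big(\theta_1U_{1\dots k}+\sum_{j=2}^{k-1}W_{1\dots j}U_{j\dots k}\Big). \tag{A.5}$$
Coincident arguments are covered by equicontinuity. In particular,
$$W_{12}=\theta_1\theta_2\Big(\frac{w_1-w_2}{z_1-z_2}-1\Big). \tag{A.6}$$

*Step 2: boundary values.* Let $M$ be $\Sigma$ or $\Sigma R(\zeta)\Sigma$, with $\zeta<0$. Consider the measure with masses $N^{-1}u_i^TMu_i$ at $s_i$, and the measure with masses $N^{-1}(u_i^TMu_j)^2$ at $(s_i,s_j)$. By Step 1, both converge weakly in probability. Since $M$ is bounded, the first limit is $D_M\rho$ for a bounded function $D_M$. The second limit, $\omega_M$, has marginals bounded by a multiple of $\rho$.

Take $z_1=x+i\eta$, $z_3=\bar z_1$ and $z_2=z_4=\zeta$. Let $\eta\downarrow0$, with $x$ in a compact subset of $\mathcal S$. Put
$$k_\zeta(x)=\frac{w(\zeta)}\zeta\Big\{\frac{2\operatorname{Re}w(x)-w(\zeta)}{x-\zeta}-1\Big\}.$$
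Using $\operatorname{Im}w=x\delta\operatorname{Im}m$ and $|\theta_1|^2\to\delta/x$, we obtain, uniformly in $x$,
$$\operatorname{Im}W_1\to\delta\operatorname{Im}m,\qquad\operatorname{Im}W_{12}\to k_\zeta\delta\operatorname{Im}m,\qquad\eta W_{13}\to\delta^2\operatorname{Im}m .$$
By (A.5), the terms that do not contain both $z_1$ and $z_3$ stay bounded. Since $\eta U_{123}=\operatorname{Im}(z_1W_{12})$, it follows that $\eta W_{123}\to k_\zeta\delta^2\operatorname{Im}m$. Similarly,
$$\eta W_{1234}=\theta_4\Big(\frac{w_1}{z_1-z_4}+\frac{w_3-w_4}{z_3-z_4}-1\Big)\eta W_{123}+O(\eta)\to k_\zeta^2\delta^2\operatorname{Im}m .$$

Stieltjes inversion gives $D_M=\delta$ and $D_M=k_\zeta\delta$ on $\mathcal S$ in the two cases. The transform $\iint\{(s-z_1)(s'-z_3)\}^{-1}d\omega_M$ equals $W_{13}$ and $W_{1234}$, respectively. For $\varphi\in C_c(\mathcal S)$, the function
$$\frac\eta\pi\int\frac{\varphi(x)\,dx}{(s-x-i\eta)(s'-x+i\eta)}$$
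is bounded by $\|\varphi\|_\infty$ and tends to $\varphi(s)\mathbf 1_{\{s=s'\}}$. By dominated convergence,
$$\text{the restriction of }\omega_M\text{ to the diagonal of }\mathcal S\times\mathcal S\text{ is }D_M^2\,\nu. \tag{A.7}$$

*Step 3: parts (a) and (b).* Off the diagonal of $\mathcal S\times\mathcal S$, inversion of (A.6) in both variables shows that $\omega_\Sigma$ has Lebesgue density
$$\frac{\operatorname{Im}w(x)\operatorname{Im}w(y)}{\pi^2xy}\Big\{\frac{2\operatorname{Re}w(x)-2\operatorname{Re}w(y)}{x-y}-1\Big\}.$$
Its density with respect to $\nu\otimes\nu$ is thus $\delta(x)\delta(y)\chi[x,y]$.

Now let $\zeta\uparrow0$, so that $r_{-\zeta}\to r_0$. Then $-\zeta k_\zeta(x)\delta(x)\to g\delta(0)\delta(x)\chi[x,0]$, which is the $\nu$-density of $\omega_\Sigma$ on $\mathcal S\times\{0\}$. By (A.6), the atom of $\omega_\Sigma$ at the origin is $t_0^2\{w'(0)-1\}$. Since $w'(0)=1/\{1-d_2(t_0)\}$, this equals $g\delta(0)^2+g^2\delta(0)^2\chi[0,0]$. Also $gD_\Sigma(0)=\lim\{\zeta-w(\zeta)\}=t_0$, so $D_\Sigma(0)=\delta(0)$.

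Together with (A.7), this proves $\iint\varphi(x)\psi(y)\,d\omega_\Sigma=\langle\varphi,K\psi\rangle$, and the limits in (a) follow. Positivity of $\omega_\Sigma$ and continuity give $\chi[x,y]\ge0$ for $x\ne y$. The inequality $\chi[0,0]\ge0$ follows from $d_2(t_0)\ge1/\gamma$. The marginals of $\omega_\Sigma$ are at most $\overline\tau^2\rho$, which gives both upper bounds on $K$. The lower bound follows from $\operatorname{tr}(A\Sigma A\Sigma)\ge\underline\tau^2\operatorname{tr}A^2$ for symmetric $A$.

For positive $\lambda$ and $\lambda'$, the first formula in (A.2) is (A.6), with $(\lambda-\lambda')/(t-t')=1-d$. The second follows from $\langle r_\lambda,1\rangle=g+\lambda/t$, from $\langle r_\lambda,\delta\rangle=t-\lambda$, and from the first formula as $t'\to\infty$. Both extend to $t,t'>t_*$, since $\lambda\mapsto r_\lambda\in L^2(\rho)$ is analytic on $(\lambda_*,\infty)$.

On $\mathcal S$, the first formula in (A.3) is $Kr_\lambda=\lambda k_{-\lambda}\delta$. At zero it is (A.2) with $\lambda'=0$. The second follows as $\lambda\to\infty$.

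*Step 4: part (c).* Let $M$ be as in Step 2. By Lemma A.1(b), (A.7) and the portmanteau theorem for the closed set $\{s=s'\ge-\lambda_*/2\}$,
$$\limsup N^{-1}\mathbb E\sum_{s_i>0}(u_i^TMu_i)^2\le\int D_M^2\,d\nu .$$
If $s_i=0$, then $u_i$ is uniform on the unit sphere of the null space. Given $S$, the variable $u_i^TMu_i$ has variance $O(N^{-1})$, and its mean tends in probability to $D_M(0)$. Therefore $\limsup N^{-1}\mathbb E\sum_i(u_i^TMu_i)^2\le\|D_M\|^2$. Expanding the square gives, for every bounded continuous $v$,
$$\limsup N^{-1}\mathbb E\sum_i\{u_i^TMu_i-v(s_i)\}^2\le\|D_M-v\|^2. \tag{A.8}$$

This also holds for $M=I_p$, with $D_M=1$. Property (A.8) passes to linear combinations by the triangle inequality, on approximating each $D_M$ by a continuous function. It thus holds for $M=\Sigma\psi(S)\Sigma$ with $\psi\in\mathcal L$, where $D_M=K\psi$. Uniform approximation on $[0,A]$ extends it to every bounded continuous $\psi$, including $\psi=1$. Taking $M=\Sigma\psi(S)\Sigma-f(\Sigma)$ proves (c). ∎

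## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

Bai, Z. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26, 316–345.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. B* 76, 349–372.

Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Amer. Statist. Assoc.* 106, 1345–1360.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

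Cipolloni, G., Erdős, L. and Schröder, D. (2021). Eigenstate thermalization hypothesis for Wigner matrices. *Comm. Math. Phys.* 388, 1005–1048.

Gautschi, W. (2004). *Orthogonal Polynomials: Computation and Approximation.* Oxford University Press.

Kim, T., Ahn, J. and Jung, S. (2022). Optimal test-data piling in HDLSS classification with covariance heterogeneity. arXiv:2211.15562.

Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Mach. Learn. Res.* 21(169).

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 233–264.

Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* 26. arXiv:1810.02043.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2016). An adaptable generalization of Hotelling's $T^2$ test in high dimension. arXiv:1609.08725. Published in *Ann. Statist.* 48 (2020).

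Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

Lopes, M., Jacob, L. and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. *Adv. Neural Inf. Process. Syst.* 24.

Patil, P., Du, J.-H. and Tibshirani, R. J. (2024). Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55, 331–339.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 295–309.

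Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. *J. Multivariate Anal.* 99, 386–402.

Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* 155, 71–92.

Wang, Pengfei (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
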